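\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\operatorname{Reg}}

\begin{document}

\title{Memoryless Scheduling in Multihop Wireless Networks: A Converse to Backpressure under Adversarial Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a multihop wireless network with bounded link rates. A deterministic policy chooses the transmissions from the current queue lengths and channel state. An adversary chooses the channels, the arrivals and a bounded number of packet drops per slot, subject to a burst limit and a capacity margin. We show that the policy brings the queues uniformly into a bounded set under every such constraint if and only if, at large backlogs, it is asymptotically a backpressure policy for one potential function whose gradient turns slowly. The policy is not assumed to use weights, or to be continuous or scale invariant. Next, suppose that there are at least three flows and that any two links can compete at any pair of rates in $[0,1]$. If a stable policy settles such contests locally and in a scale invariant way, then its link weights must be $(c_iQ_i^\alpha-c_jQ_j^\alpha)^+$. Finally, in a single collision domain, a policy that is stable in this sense against link outages cannot shield a flow from the congestion of the others, even when no outage occurs.
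\end{abstract}

\section{Introduction and Literature Review}
A multihop wireless network delivers data through relays, over links that fade and interfere. In each slot a scheduler decides which links transmit, and for which flows. Often it knows nothing of the traffic or channel statistics, and sees only the queue lengths and the present channel. Its first duty is to keep the queues stable. One would like to spend whatever freedom remains on Quality-of-Service (QoS). In this paper we determine how much freedom remains when stability must hold without any assumption of stationarity.

The standard policy is backpressure \cite{TE,NMR}, which weights a link by the difference of the backlogs at its ends. Its variants use powers of the backlogs \cite{Stolyar}, linear maps of them \cite{RB}, or gradients of more general functions \cite{Meyn,Leonardi}. Krishnan and Sharma \cite{KS} multiply the weights of each flow by a logistic function of its end-to-end backlog, in order to pursue mean delay targets, and study the resulting system in heavy traffic. Their work, which is our starting point, raises two questions. Which modifications of backpressure are safe? And could a policy of an entirely different kind serve QoS better?

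A notable strength of backpressure is that it does not need stationary inputs. Under burstiness constraints of the type introduced in \cite{Cruz,Borodin}, it remains stable when the traffic and the channels vary arbitrarily \cite{AJS,Neely}. These results give sufficient conditions for stability.

Less is known about necessity. Wunder, Zhou and Kasparick \cite{WZK,KW} consider policies given by a field of weights, with stationary inputs. They propose slow variation of the normalized weights as a condition for throughput optimality, and report that it is necessary in certain broadcast channels. Our condition (\ref{slow}) is of this type. In the related problem of approachability, Hart and Mas-Colell \cite{HM} show that continuous gradient fields succeed, and give examples of failure when continuity or integrability is dropped. With stationary inputs the downstream term of backpressure is not always needed, since MaxWeight without it is maximally stable on a tandem \cite{BDW}.

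Our method is related to converse Lyapunov theorems \cite{CLS,KT,DW}, from which we borrow the idea of smoothing a worst case value function. Such a theorem certifies that a given system is stable. Here we need more: one function must serve all loads and burst sizes, its level sets must become flat, and the policy must nearly maximize the weight defined by its gradient. Our argument for local policies also uses a closed cycle of trades, as in the integrability theory of demand \cite{HR}.

The results of the paper are as follows. They concern deterministic memoryless policies and bounded rates. The stability notion, called robust stability, allows adversarial channels, arrivals and bounded drops.
\begin{itemize}
\item On any network, with any set of channel states, a policy is robustly stable if and only if it is asymptotically backpressure for some potential (Theorem \ref{main}). To our knowledge, this is the first such characterization that assumes nothing about the form of the policy. The drops can be dispensed with if each queue can at times reach its destination alone and is then served (Lemma \ref{nodrop}).
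\item The differential backlog itself is forced. With at least three flows, and channels that let any two links compete at any rates in $[0,1]$, a robustly stable policy that is local and scale invariant has the weights $(c_iQ_i^\alpha-c_jQ_j^\alpha)^+$ (Theorem \ref{local}).
\item In a single collision domain, robust stability against link outages prevents a policy from serving a short queue while the total backlog is large. Hence it cannot hold a fixed mean delay target as the total backlog diverges (Theorem \ref{qos}).
\end{itemize}
Section II gives the model. Section III defines the two classes of policies and states that they coincide, and Section IV constructs the potential. Section V treats local policies, and Section VI the consequences for QoS.

\section{System Model and Control Policy}
Time is slotted, $t\in\{0,1,2,\dots\}$. Each flow has a destination, and keeps a queue at every other node that it may visit. We number all these queues $1,\dots,n$. A \emph{link} $\ell=(i,j)$ carries data from queue $i$ to another queue $j$ of the same flow, or to the destination of that flow. Thus a physical link counts once for each flow that uses it. Any quantity indexed by a destination is zero. We assume that every queue has a directed path to its destination. Both fixed and dynamic routing are covered.

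Data is measured either in whole packets or in real amounts. The queue vector $Q(t)$ accordingly lies in $\mathcal Q=\mathbb Z_+^n$ or $\mathcal Q=\mathbb R_+^n$, and the rates are integer or real.

The channel state $H(t)$ takes values in a set $\mathcal H$, finite or infinite. In state $h$, the feasible rate vectors $\mu=(\mu_\ell)\ge0$ form a nonempty compact set $\mathcal M_h$, which is closed under lowering any rate. This set describes both fading and interference. The net outflow produced by $\mu$ is
\begin{align}
(\Gamma\mu)_i=\sum_j\mu_{ij}-\sum_k\mu_{ki},
\end{align}
and we write $\mathcal D_h=\Gamma\mathcal M_h$. A constant $R\ge1$ bounds all link rates and all $|(\Gamma\mu)_i|$.

A \emph{policy} is any function $\mu(q,h)\in\mathcal M_h$ with $\sum_j\mu_{ij}(q,h)\le q_i$ for all $i$. With $D(q,h)=\Gamma\mu(q,h)$, the queues evolve as
\begin{align}
Q(t+1)=Q(t)-D(Q(t),H(t))+A(t). \label{dyn}
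\end{align}
The net input $A_i(t)$ is the exogenous arrival to queue $i$, less any data that is dropped from it, for instance on expiry. A \emph{trajectory} is a finite or infinite sequence in $\mathcal Q$ that obeys (\ref{dyn}).

\subsection{Notational Convention}
We write $|x|=\max_i|x_i|$ and $\max x=\max_ix_i$. The vector of ones is $\one$, and $e_i$ is the $i$th unit vector. Inequalities between vectors, and the parts $x^+$ and $x^-$, are taken coordinatewise. Table \ref{tab} collects the main symbols.
\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
$\mathcal D_h$ & Feasible net outflows in channel state $h$\\ \hline
$D(q,h)$ & Net outflow chosen by the policy\\ \hline
$A(t)$ & Arrivals minus drops in slot $t$\\ \hline
$b$, $\epsilon$ & Burst limit and capacity margin\\ \hline
$B(b,\epsilon)$ & Eventual bound on the queues\\ \hline
$\Phi$, $u$ & Potential and its normalized gradient\\ \hline
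\end{tabular}
\caption{List of Symbols}
\label{tab}
\end{table}

\section{Two Classes of Policies}
The first class is defined by what a policy achieves, and the second by how it decides.

\subsection{Robustly Stable Policies}
Let $b,\epsilon>0$. A trajectory is \emph{$(b,\epsilon)$-admissible} if $A(t)\ge-b\one$ for all $t$, and there are $d(t)\in\mathcal D_{H(t)}$ such that
\begin{align}
\sum_{\tau=s}^{t-1}\big(A(\tau)-d(\tau)+\epsilon\one\big)\le b\one\quad\text{for all }s<t. \label{adm}
\end{align}
Thus some reference allocation $d$, which may be chosen with hindsight, carries the input with margin $\epsilon$, up to bursts of size $b$. The policy knows none of $d$, $b$ and $\epsilon$.

\begin{dfn}\label{robust}
A policy is \emph{robustly stable} if for all $b,\epsilon>0$ there is a finite $B(b,\epsilon)$ with the following property. For every $r$ there is a $T$ such that each $(b,\epsilon)$-admissible trajectory with $|Q(0)|\le r$ has $|Q(t)|\le B(b,\epsilon)$ at all of its times $t\ge T$.
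\end{dfn}
By (\ref{adm}), a queue grows by at most $b+2R$ in a slot. Hence these trajectories are also uniformly bounded before time $T$.

\subsection{Backpressure Policies}
Give queue $i$ a price $u_i$. Since
\begin{align*}
\langle u,\Gamma\mu\rangle=\sum_{(i,j)}(u_i-u_j)\mu_{ij},
\end{align*}
backpressure with these prices maximizes $\langle u,d\rangle$ over $\mathcal D_h$. The shortfall of a given policy at $q$ is its \emph{regret},
\begin{align}
\Reg(q,u)=\sup_{h\in\mathcal H}\ \max_{d\in\mathcal D_h}\langle u,d-D(q,h)\rangle\ge0 .
\end{align}

\begin{dfn}
A \emph{potential} is a $C^1$ function $\Phi$ on $\mathbb R_+^n$ that tends to infinity with $|q|$, has $\langle\nabla\Phi,\one\rangle>0$ outside a bounded set, and whose prices $u=\nabla\Phi/\langle\nabla\Phi,\one\rangle$ satisfy, as $|q|\to\infty$,
\begin{align}
|u(q)^-|&\to0, \label{pos}\\
\sup_{q'\ge0,\ |q'-q|\le1}|u(q')-u(q)|&\to0. \label{slow}
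\end{align}
A policy is \emph{asymptotically backpressure} for $\Phi$ if
\begin{align}
\Reg(q,u(q))\to0\quad\text{as }|q|\to\infty\text{ in }\mathcal Q. \label{reg}
\end{align}
\end{dfn}
Classical backpressure corresponds to $\Phi(q)=\sum_iq_i^2$. Our main result is the following.

\begin{thm}\label{main}
For every network and set of channel states as in Section II, a policy is robustly stable if and only if it is asymptotically backpressure for some potential. The potential can be taken to be $C^\infty$.
\end{thm}

The theorem applies to each fixed network. Thus a priority rule, a greedy heuristic or a lookup table, whenever it is robustly stable, has a hidden potential for which it nearly maximizes the pressure. One direction is a version of the usual drift argument.

\begin{lem}\label{suff}
A policy that is asymptotically backpressure for a potential is robustly stable.
\end{lem}
\begin{proof}
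Take a $(b,\epsilon)$-admissible trajectory, where we may assume $\epsilon\le1$. Put $Z(0)=0$ and
\begin{align*}
Z(t+1)=\big(Z(t)+A(t)-d(t)+\epsilon\one\big)^+ .
\end{align*}
By (\ref{adm}), $0\le Z(t)\le b\one$. So $y(t)=Q(t)+b\one-Z(t)$ lies between $Q(t)$ and $Q(t)+b\one$. Its increment is
\begin{align*}
\Delta(t)=d(t)-D(Q(t),H(t))-\epsilon\one-z(t),
\end{align*}
with $0\le z(t)\le(b+R)\one$. In particular $|\Delta(t)|\le L:=b+3R+1$.

By (\ref{pos})--(\ref{reg}) there is an $r_0$ such that, if $|y(t)|\ge r_0$, then $\langle u(x),\Delta(t)\rangle\le-\epsilon/2$ at every $x$ on the segment from $y(t)$ to $y(t+1)$. We also take $r_0$ so large that $\langle\nabla\Phi,\one\rangle>0$ for $|x|\ge r_0-L$. Then $\Phi$ decreases along this segment.

Let $c_0=\max\{\Phi(x):|x|\le r_0+L\}$. For every $c\ge c_0$, the sequence $y(t)$ cannot leave the compact set $\{\Phi\le c\}$. On $\{\Phi\le c,\ |x|\ge r_0\}$ the function $\langle\nabla\Phi,\one\rangle$ has a positive minimum. Hence $\Phi(y(t))$ falls by at least a fixed amount in each slot until it is at most $c_0$, and then it stays at most $c_0$. Since $0\le Q(t)\le y(t)$, the result follows.
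\end{proof}

In some networks the drops add nothing to the adversary's power. The hypothesis of the next lemma holds, for example, for any work conserving policy on a packet downlink in which each user can be the only one connected, at unit rate.

\begin{lem}\label{nodrop}
Suppose that for every queue $i$ and every $a\in(0,1]$ (only $a=1$ for packets) there is a channel state $h$ with $D(q,h)=ae_i$ whenever $q_i\ge a$. If Definition \ref{robust} holds for trajectories with $A(t)\ge0$, then the policy is robustly stable.
\end{lem}
\begin{proof}
In a $(b,\epsilon)$-admissible trajectory, replace slot $t$ by a block of slots. The first is the original slot, with input $A(t)^+$. It is followed by at most $n\lceil b\rceil$ slots without input, in which the given channel states remove $A(t)^-$. In these slots take $d=D$.

The block ends at $Q(t+1)$, and its sum of $A-d$ is $A(t)-d(t)$. Sums over part of a block are bounded by a constant. So the new trajectory has no drops and is $(b',\epsilon/(1+n\lceil b\rceil))$-admissible, with $b'$ depending only on $b$, $\epsilon$ and $R$. It visits $Q(t)$ at a time no earlier than $t$.
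\end{proof}

The other direction of Theorem \ref{main} occupies the next section.

\section{Construction of the Potential}
Fix a robustly stable policy. The adversary can use its burst allowance to place the queues anywhere near a virtual point $y$. It can then displace $y$ by any difference $d-D(q,h)$ available at a nearby state $q$. Stability implies that such displacements cannot go on forever. We count how long they can last, and smooth the level sets of this count.

\subsection{Moves}
For $j\ge1$ put $b_j=2j+R+4$ and $B_j=B(b_j,1/j)$. For $(b_j,1/j)$-admissible trajectories with $|Q(0)|\le r$, let $T_j(r)$ be an integer time as in Definition \ref{robust}, and let $P_j(r)$ bound $|Q(t)|$ at all times. Choose $r_1,r_2,\dots$ successively so that
\begin{align}
r_j&>B_{j+1}+j+1, \label{r1}\\
r_{j+1}&>\max\{P_j(r_j+j)+j+2R,\ r_j+j+8\}. \label{r2}
\end{align}
The \emph{level} $\nu(y)$ of $y\in\mathbb R^n$ is $j$ if $r_j\le\max y<r_{j+1}$, and is $0$ if $\max y<r_1$. Define the convex cone
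\begin{align*}
\mathcal C=\{v\in\mathbb R_+^n: v_i\le2v_{i'}\text{ for all }i,i'\}.
\end{align*}
A \emph{move} leads from a point $y$ with $\nu(y)\ge1$ to a point
\begin{align}
y'=y+d-D(q,h)-\one/\nu(y)-z-v, \label{move}
\end{align}
where $q\in\mathcal Q$, $|q-y|\le\nu(y)$, $h\in\mathcal H$, $d\in\mathcal D_h$, $z\in[0,1]^n$ and $v\in\mathcal C$. A \emph{chain} is a sequence of consecutive moves. Taking $q=\lfloor y^+\rfloor$ and $d=D(q,h)$, we see that
\begin{align}
y\to y-\one\text{ is a move if }\nu(y)\ge1,\ y\ge-\nu(y)\one. \label{down}
\end{align}

\begin{lem}\label{finite}
For every $j\ge1$ there is an integer $N_j$ such that a chain starting at $y_0$, with $\max y_0<r_j$, has at most $N_j$ moves.
\end{lem}
\begin{proof}
Consider a chain $y_0\to\dots\to y_N$ that uses the states $q_0,\dots,q_{N-1}$, and suppose that $y_0,\dots,y_{N-1}$ have level at most $j$. We first show that these states are visited, in order and at distinct times, by a $(b_j,1/j)$-admissible trajectory starting at $q_0$.

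A nonzero $v\in\mathcal C$ is a multiple of $v/\min_iv_i\in[1,2]^n$. So it is the sum of one vector in $[0,2]^n$ and finitely many in $[1,2]^n$. Use this to subdivide each move $y_t\to y_{t+1}$ with $t\le N-2$. The first step keeps all the terms of (\ref{move}), with only the first part of $v$. Each further step subtracts one more part.

Every inserted point $y$ satisfies $y\ge y_{t+1}\ge-j\one$, and so is within distance $j$ of the state $q=\lfloor y^+\rfloor$. At such a point use any $h$, with $d=D(q,h)$. The refined sequence, indexed by $\tau$, satisfies $|Q(\tau)-y(\tau)|\le j$ and
\begin{align*}
y(\tau+1)=y(\tau)+d(\tau)-D(Q(\tau),H(\tau))-s(\tau),
\end{align*}
where $Q(\tau)$ is the state used and $\one/j\le s(\tau)\le4\one$. Define $A$ by (\ref{dyn}), and put $E=Q-y$. Then
\begin{align*}
A(\tau)=d(\tau)-s(\tau)+E(\tau+1)-E(\tau).
\end{align*}
Hence $A(\tau)\ge-b_j\one$, and the sums in (\ref{adm}) with $\epsilon=1/j$ are at most $2j\one$. This proves the claim.

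We now use induction on $j$. No move starts at level $0$, so $N_1=0$. Let $j\ge2$ and $\max y_0<r_j$, so that $|q_0|\le r_j+j$. If $y_0,\dots,y_t$ have level at most $j$ and $t<N$, the claim gives $|q_t|\le P_j(r_j+j)$. By (\ref{r2}),
\begin{align*}
\max y_{t+1}\le|q_t|+j+2R<r_{j+1}.
\end{align*}
So the whole chain has level at most $j$. If $N>T:=T_j(r_j+j)$, then $|q_T|\le B_j$, and (\ref{r1}) gives $\max y_T<r_{j-1}$. Therefore $N\le T+N_{j-1}$.
\end{proof}

We take the $N_j$ strictly increasing. Let $V(y)$ be the largest number of moves in a chain that starts in $y-\mathcal C$. By Lemma \ref{finite}, and since $\mathcal C$ is closed under addition,
\begin{align}
V(y)&\le N_j&&\text{if }\max y<r_j, \label{V0}\\
V(y-v)&\le V(y)&&\text{if }v\in\mathcal C, \label{V1}\\
V(y')&\le V(y)-1&&\text{if }y\to y'\text{ is a move}. \label{V2}
\end{align}
Let $q\in\mathbb R_+^n$ have level $j\ge2$. Call $y$ \emph{near} $q$ if $|y-q|\le j-1$. By (\ref{r2}), such a $y$ has level at least $j-1$. So (\ref{down}) applies to $y$, and if $q\in\mathcal Q$ then $q$ may be used in a move from $y$.

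\subsection{Smoothing the Level Sets}
For integers $k\ge0$, the height of $y$ above the set $\{V\le k\}$ is
\begin{align}
\varphi_k(y)=\inf\{t\in\mathbb R:V(y-t\one)\le k\}.
\end{align}
Note that $V(y-t\one)$ is nonincreasing in $t$, by (\ref{V1}). For fixed $t$ and $k$, and large $q\in\mathbb R_+^n$, we can make $k+1$ moves of the form (\ref{down}) from $q-t\one$. Hence
\begin{align}
\varphi_k(q)\to\infty\quad\text{as }|q|\to\infty\text{ in }\mathbb R_+^n. \label{proper}
\end{align}
Clearly $\varphi_k(y+t\one)=\varphi_k(y)+t$. With (\ref{V0}) and (\ref{proper}), this shows that $\varphi_k$ is finite. By (\ref{V0}), it decreases to $-\infty$ as $k\to\infty$, uniformly on bounded sets. Since $3|x|\one-x\in\mathcal C$ for every $x$, (\ref{V1}) gives
\begin{align}
|\varphi_k(y+x)-\varphi_k(y)|\le3|x|. \label{lip}
\end{align}

Let $\sigma_k=\sqrt j$, where $j\ge1$ is least such that $k\le N_{j+2}$. Then $\sigma_k\to\infty$ and $0\le\sigma_{k+1}-\sigma_k\le1$. Let $\rho$ be a smooth probability density supported in $[-1,1]^n$, and put
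\begin{align}
\tilde\varphi_k(y)=\int\varphi_k(y+\sigma_kx)\rho(x)\,dx-3\sigma_k .
\end{align}
By (\ref{lip}), these smooth functions satisfy
\begin{align}
\varphi_k-6\sigma_k\le\tilde\varphi_k\le\varphi_k,\qquad\tilde\varphi_{k+1}\le\tilde\varphi_k. \label{order}
\end{align}
They also satisfy (\ref{lip}) and $\langle\nabla\tilde\varphi_k,\one\rangle=1$. Their second derivatives are bounded by $C/\sigma_k$, where $C$ depends only on $\rho$.

Let $\chi$ be smooth, equal to $0$ on $(-\infty,-8]$ and to $1$ on $[8,\infty)$, with $\chi'>0$ in between. Define
\begin{align}
\Phi(q)=\sum_{k\ge0}\chi(\tilde\varphi_k(q)). \label{Phi}
\end{align}
The sum is locally finite, so $\Phi$ is smooth. By (\ref{proper}), $\Phi(q)\to\infty$ with $|q|$. Call $k$ \emph{active} at $q$ if $|\tilde\varphi_k(q)|<8$. Only active indices contribute to $\nabla\Phi(q)$.

\begin{lem}\label{active}
Every sufficiently large $q\in\mathbb R_+^n$ has an active index. All active indices satisfy $\sigma_k\le\sqrt{\nu(q)}$, and the least of them tends to infinity with $|q|$.
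\end{lem}
\begin{proof}
The last statement follows from (\ref{proper}) and (\ref{order}). Let $j=\nu(q)$. If $\tilde\varphi_k(q)>-8$, then $\varphi_k(q)>-8$. So $k+1\le V(q+8\one)\le N_{j+2}$, which gives $\sigma_k\le\sigma_{k+1}\le\sqrt j$.

Now let $k$ be the largest index with $\tilde\varphi_k(q)\ge0$. Put $\sigma=\sigma_{k+1}$, and let $|y-q|\le\sigma$. By (\ref{lip}) and (\ref{order}), $\varphi_k(y)\ge-3\sigma$ and $\varphi_{k+1}(y)<9\sigma$.

Suppose that $\varphi_k(y)-\varphi_{k+1}(y)>1$. Then there is a $t$ with $|t|\le9\sigma+2$ such that $t$ and $t+1$ both lie strictly between these two heights. So $V$ equals $k+1$ at both $y-t\one$ and $y-(t+1)\one$. For large $j$ the first of these points is near $q$, which contradicts (\ref{down}) and (\ref{V2}).

Thus $\varphi_k(y)-\varphi_{k+1}(y)\le1$ for all such $y$. Averaging gives
\begin{align*}
\tilde\varphi_k(q)-\tilde\varphi_{k+1}(q)\le1+6(\sigma_{k+1}-\sigma_k)\le7 .
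\end{align*}
Since $\tilde\varphi_{k+1}(q)<0$, the index $k$ is active.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{suff}, it remains to verify (\ref{pos})--(\ref{reg}) for the function (\ref{Phi}). By Lemma \ref{active}, for large $q$ we have $\langle\nabla\Phi(q),\one\rangle>0$, and $u(q)$ is a convex combination of the gradients $\nabla\tilde\varphi_k(q)$ with $k$ active.

We begin with (\ref{slow}). Let $|q-q'|\le1$, let $k$ be active at $q$ and $k'$ at $q'$, and put $\sigma=\min(\sigma_k,\sigma_{k'})$. By (\ref{order}), one of the two functions $\pm(\tilde\varphi_k-\tilde\varphi_{k'})$ is nonnegative on all of $\mathbb R^n$. Call it $F$. Since $F(q)\le19$, Taylor's formula gives
\begin{align*}
0\le F(q+te_i)\le19+t\,\partial_iF(q)+Ct^2/\sigma
\end{align*}
for all real $t$. Hence $(\partial_iF(q))^2\le76C/\sigma$. Also $\nabla\tilde\varphi_{k'}(q')-\nabla\tilde\varphi_{k'}(q)=O(1/\sigma)$. So the gradients that enter $u(q)$ and $u(q')$ differ by $O(\sigma^{-1/2})$. This tends to zero by Lemma \ref{active}.

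Next, let $q\in\mathcal Q$ have a large level $j$, and let $k$ be active at $q$. Take any $h$, any $d\in\mathcal D_h$ and any $z\in[0,1]^n$, and put
\begin{align*}
g=d-D(q,h)-z .
\end{align*}
If $|y-q|\le\sigma_k$, then $|\varphi_k(y)|\le8+9\sigma_k=O(\sqrt j)$. So, for $t$ slightly larger than $\varphi_k(y)$, the point $y-t\one$ is near $q$ and has $V\le k$. Make the move (\ref{move}) from this point, with $v=0$. By (\ref{V2}) the new point also has $V\le k$. Letting $t$ decrease to $\varphi_k(y)$, we obtain
\begin{align*}
\varphi_k(y+g)\le\varphi_k(y)+\frac1{j-1}.
\end{align*}
Averaging over $y$ gives the same inequality for $\tilde\varphi_k$ at $q$. Since $|g|\le2R+1$, Taylor's formula yields
\begin{align*}
\langle\nabla\tilde\varphi_k(q),g\rangle\le\frac1{j-1}+O(1/\sigma_k).
\end{align*}
Thus $\langle u(q),g\rangle\le o(1)$, uniformly in $h$, $d$ and $z$. The choice $z=0$ gives (\ref{reg}). The choice $d=D(q,h)$, $z=e_i$ gives (\ref{pos}) on $\mathcal Q$, and (\ref{slow}) extends it to $\mathbb R_+^n$.
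\end{proof}

\section{Local Policies}
A general potential may couple distant queues. We now ask what remains if links must be compared using only the backlogs at their ends. In this section data is real valued.

A \emph{contest} between distinct links $\ell$ and $\ell'$, at rates $a,a'\in[0,1]$, is a channel state in which the only options are to send at most $a$ on $\ell$, or at most $a'$ on $\ell'$. All contests occur, for example, if no two flows share a physical link, one link is active at a time, and the link rates fade freely over $[0,1]$.

We call a policy \emph{local and scale invariant} if in each contest it names a winner, which alone may transmit, subject to two conditions. First, the winner depends on $q$ only through the queues at the ends of the two links. Second, it does not change when these queues are multiplied by a common positive number. Nothing is required in the other channel states.

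\begin{thm}\label{local}
Suppose that there are at least three flows, and that $\mathcal H$ contains all contests. If a local and scale invariant policy is robustly stable, then there are $\alpha>0$ and $c_1,\dots,c_n>0$ such that the weights
\begin{align}
W_{ij}(q)=(c_iq_i^\alpha-c_jq_j^\alpha)^+ \label{power}
\end{align}
have the following properties.
\begin{enumerate}
\item At every $q$, a contest with $aW_\ell(q)>a'W_{\ell'}(q)$ is won by $\ell$.
\item Uniformly in $h\in\mathcal H$, the sum $\sum_\ell W_\ell(q)\mu_\ell(q,h)$ is within $o(|q|^\alpha)$ of its maximum over $\mathcal M_h$.
\end{enumerate}
Conversely, for all such $\alpha$ and $c_i$, backpressure with the weights (\ref{power}) is local, scale invariant and robustly stable.
\end{thm}

In the last statement, backpressure maximizes the total weight, breaks ties in contests by a fixed order and leaves links of zero weight idle. It then cuts the rates down to the data available.

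To prove the theorem, let $\Phi$ be the potential from Theorem \ref{main}, and put $w_{ij}(q)=(u_i(q)-u_j(q))^+$. We need the following lemma, which is proved in the Appendix.

\begin{lem}\label{weights}
Under the hypotheses of the first part of Theorem \ref{local}, there are $\alpha>0$ and a continuous map $W=(W_\ell)\ge0$ on $\mathbb R_+^n$, homogeneous of degree $\alpha$ and nonzero for $q\ne0$, such that
\begin{align}
\frac{w(q)}{\sum_\ell w_\ell(q)}-\frac{W(q)}{\sum_\ell W_\ell(q)}\to0\quad\text{as }|q|\to\infty. \label{conv}
\end{align}
Each $W_{ij}$ depends only on $q_i$ and $q_j$, and vanishes if $q_i=0$. It is positive if $q_i>0$ and $j$ is a destination.
\end{lem}

\begin{proof}[Proof of Theorem \ref{local}]
Fix a flow $f$, and let $\xi$ denote a backlog vector supported on its queues. For each queue $i$ of $f$, choose a link $(i,i')$ on a shortest path to the destination. Put
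\begin{align*}
c_i=W_{ii'}(e_i),\qquad\Psi(\xi)=\sum_i\frac{c_i\xi_i^{1+\alpha}}{1+\alpha}.
\end{align*}
In another flow, choose a queue $k$ that has a link to its destination. By Lemma \ref{weights}, this link has weight $\gamma q_k^\alpha$ with $\gamma>0$. At points $x=\xi+se_k$ with $s>0$, consider the rescaled prices
\begin{align*}
p^r(x)=\gamma s^\alpha\,u(rx)/u_k(rx).
\end{align*}
Some queue has price at least $1/n$, and summing along its path to the destination gives $\sum_\ell w_\ell\ge1/n$. So, by (\ref{conv}), $u_k(rx)$ is bounded below by a positive constant for large $r$. By (\ref{conv}) and (\ref{pos}), as $r\to\infty$,
\begin{align}
(p_i^r-p_j^r)^+\to W_{ij}(\xi),\qquad(p_i^r)^-\to0 \label{prices}
\end{align}
for the links and queues of $f$. All of this holds uniformly on compact sets of such $x$.

Suppose that all the queues of $f$ that are closer to the destination than $i$ are empty. Their outgoing weights vanish. Working back from the destination, (\ref{prices}) shows that their prices tend to zero. It follows that
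\begin{align}
p_i^r\to W_{ii'}(\xi)=c_i\xi_i^\alpha. \label{known}
\end{align}

Now fix $\xi$ with all queues of $f$ nonempty, a link $(i,j)$ of $f$, and a small $\delta\ne0$. We allow $\delta<0$ only when $W_{ij}(\xi)>0$. Put $\xi'=\xi+\delta(e_i-e_j)$. Form a closed piecewise linear path $\xi(t)$, $0\le t\le1$, in three stages.
\begin{enumerate}
\item Go from $0$ to $\xi$ by filling the queues one at a time, farthest from the destination first.
\item Go straight from $\xi$ to $\xi'$.
\item Return to $0$ by emptying the queues one at a time, closest to the destination first.
\end{enumerate}
Apply (\ref{known}) in the first and third stages, and (\ref{prices}) in the second. We obtain $\langle p^r,\dot\xi(t)\rangle\le\beta(t)+o(1)$, uniformly in $t$ and for $s$ in compact subsets of $(0,\infty)$. Here $\beta$ is piecewise continuous, does not depend on $s$, and has integral
\begin{align*}
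J=\Psi(\xi)-\Psi(\xi')+\int_0^\delta W_{ij}\big(\xi+\tau(e_i-e_j)\big)\,d\tau .
\end{align*}
Let $s(t)$ solve $\gamma s^\alpha\dot s=J-\beta(t)$, with $s(0)$ so large that $s$ stays positive. Then $s(1)=s(0)$, and $x(t)=\xi(t)+s(t)e_k$ is a closed curve along which $\langle p^r,\dot x\rangle\le J+o(1)$. If $J<0$, then for large $r$ the function $\Phi(rx(t))$ strictly decreases around this curve, which is impossible. So $J\ge0$.

Divide by $|\delta|$ and let $\delta\to0$. We find that $W_{ij}(\xi)\ge c_i\xi_i^\alpha-c_j\xi_j^\alpha$, with equality when $W_{ij}(\xi)>0$. This is (\ref{power}), which extends to the boundary by continuity. Since $W(e_i)\ne0$, we have $c_i>0$.

Because rates can be lowered, the maximum of $\langle u,d\rangle$ over $\mathcal D_h$ equals that of $\sum_\ell w_\ell\mu_\ell$ over $\mathcal M_h$. Also $\langle u,D(q,h)\rangle\le\sum_\ell w_\ell\mu_\ell(q,h)$. So (\ref{reg}) and (\ref{conv}) give the second property. The first follows by applying the second at $rq$ with $r\to\infty$, since the winner does not depend on $r$.

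For the converse, locality and scale invariance are immediate. The function $\sum_ic_iq_i^{1+\alpha}$ is a potential, since its prices are nonnegative, continuous and homogeneous of degree zero. Rates are cut only at queues of bounded length, whose prices are $O(|q|^{-\alpha})$. So (\ref{reg}) holds, and Lemma \ref{suff} applies.
\end{proof}

In particular, on a network as in Theorem \ref{local} that has a link between two queues, the weights $q_i$ without the downstream term are not robustly stable. This contrasts with the stationary tandem result of \cite{BDW}.

\section{Consequences for Quality-of-Service}
The policy of \cite{KS} multiplies the backpressure weights of a flow with total backlog $x$ by
\begin{align*}
1+\frac{a_1}{1+e^{-a_2(x-\overline x)}},
\end{align*}
where $a_1,a_2>0$ and the target $\overline x$ are fixed. The resulting weights differ from $(1+a_1)(q_i-q_j)^+$ by a bounded amount. If links of zero weight are left idle, Theorem \ref{main} shows that this policy is robustly stable. Its potential can be taken to be $\sum_iq_i^2$, in which the targets do not appear. In the simulations of \cite{KS}, the queues move above their targets close to capacity. We now show that, in a single collision domain, no robustly stable policy avoids this effect.

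Fix a rate $a>0$. Call a channel state \emph{contended} if only one link can be active in it, and every link can carry $a$. Assume that for each link $\ell$ there is also a state $h_\ell\in\mathcal H$ in which $\ell$ can carry $a$ and all other links are in outage.

\begin{thm}\label{qos}
Under these assumptions there are constants $C_0,\epsilon_0>0$, depending only on the network and on $a$, such that every robustly stable policy has the following property. Let $K\ge0$ and
\begin{align*}
r(K)=B(K+C_0,\epsilon_0)+K .
\end{align*}
If $q_i\le K$ and $|q|>r(K)$, then queue $i$ is not served in any contended state.

Suppose further that only contended states actually occur, that the inputs are nonnegative, identically distributed and independent of the past, and that $Q$ is stationary. If $m_i=\mathbb E\min(A_i,1)>0$, then
\begin{align}
\mathbb P[Q_i\le K]\le\Big(1+\frac R{m_i}\Big)\mathbb P\big[|Q|\le r(K+R+1)\big]. \label{tail}
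\end{align}
\end{thm}
\begin{proof}
Suppose that $q_i\le K$, and that the policy sends $x\in(0,R]$ on a link $\ell$ out of queue $i$ in a contended state $h$. Let $q'$ be $q$ with queue $i$ emptied, and let $\Gamma_\ell$ be the column of $\Gamma$ for link $\ell$. Among the differences $d-D$ are
\begin{align*}
g_0&=a\Gamma_\ell&&\text{at }(q',h_\ell),\\
g_{\ell'}&=a\Gamma_{\ell'}-x\Gamma_\ell&&\text{at }(q,h),\text{ for each link }\ell'.
\end{align*}
Put $\epsilon_0=a^2/(2Rn^2)$, and let $u$ be any probability vector. On a shortest path from the queue of highest price, some link $\ell'$ has $\langle u,\Gamma_{\ell'}\rangle\ge1/n^2$. If $\langle u,\Gamma_\ell\rangle\ge a/(2Rn^2)$, then $\langle u,g_0\rangle\ge\epsilon_0$. Otherwise $\langle u,g_{\ell'}\rangle\ge a/(2n^2)\ge\epsilon_0$. By the minimax theorem, some convex combination of these vectors is at least $\ep_0\one$.

Arrange the vectors in an infinite sequence $g(t)$, always taking the one that is furthest behind its share in this combination. Every count then differs from its share by at most the number of vectors. Let $Q(t)\in\{q,q'\}$, $H(t)$ and $d(t)$ be those that produce $g(t)$, and define $A$ by (\ref{dyn}). Then $A(t)\ge-(K+R)\one$. The sum in (\ref{adm}), with $\epsilon=\epsilon_0$, is
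\begin{align*}
Q(t)-Q(s)-\sum_{\tau=s}^{t-1}(g(\tau)-\epsilon_0\one)\le(K+C_0)\one
\end{align*}
for a suitable $C_0\ge R$. So this infinite trajectory is $(K+C_0,\epsilon_0)$-admissible. Since $|Q(t)|\ge|q|-K$ at all times, we get $|q|\le r(K)$.

For (\ref{tail}), put $r=r(K+R+1)$ and consider $\min(Q_i,K+1)$. When $|Q|>r$ it cannot decrease, and it increases by at least $\min(A_i,1)$ if also $Q_i\le K$. When $|Q|\le r$ it decreases by at most $R$. Its mean increment is zero, so
\begin{align*}
m_i\,\mathbb P[Q_i\le K,\ |Q|>r]\le R\,\mathbb P[|Q|\le r],
\end{align*}
which gives (\ref{tail}).
\end{proof}

Consider a sequence of such stationary systems under one policy, in which $|Q|\to\infty$ in probability and $m_i$ stays bounded away from zero. By (\ref{tail}), $Q_i\to\infty$ in probability. By Little's law, the mean delay of its flow then exceeds any fixed target. Yet for single hop flows on a constant unit rate channel, strict priority makes one flow's delay independent of all the others. The delay is therefore a cost of being prepared for outages, and it is paid even when none occurs.

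\section{Conclusion}
We have shown that a deterministic memoryless policy is robustly stable, against adversarial channels, arrivals and bounded drops, exactly when it is asymptotically backpressure for a potential. With three or more flows and all contests possible, locality and scale invariance leave only differences of powers of the backlogs as link weights. In a single collision domain, robustness to outages is incompatible with fixed mean delay targets when the total backlog diverges.

We have not characterized policies with memory, or policies that need only be stable under i.i.d.\ inputs. We also leave open the characterization without drops in multihop networks not covered by Lemma \ref{nodrop}.

\begin{thebibliography}{19}
\bibitem{TE} L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Automat. Control}, vol.~37, no.~12, 1992.
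\bibitem{NMR} M.~J. Neely, E.~Modiano, and C.~E. Rohrs, ``Dynamic power allocation and routing for time-varying wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~23, no.~1, 2005.
\bibitem{Stolyar} A.~L. Stolyar, ``MaxWeight scheduling in a generalized switch: State space collapse and workload minimization in heavy traffic,'' \emph{Ann. Appl. Probab.}, vol.~14, no.~1, 2004.
\bibitem{RB} K.~Ross and N.~Bambos, ``Projective cone scheduling (PCS) algorithms for packet switches of maximal throughput,'' \emph{IEEE/ACM Trans. Netw.}, vol.~17, no.~3, 2009.
\bibitem{Meyn} S.~Meyn, ``Stability and asymptotic optimality of generalized MaxWeight policies,'' \emph{SIAM J. Control Optim.}, vol.~47, no.~6, 2009.
\bibitem{Leonardi} E.~Leonardi, ``Throughput optimal scheduling policies in networks of interacting queues,'' arXiv:1304.2554, 2013.
\bibitem{KS} Ashok Krishnan K.S. and V.~Sharma, ``Quality-of-service in multihop wireless networks: Diffusion approximation,'' arXiv:1810.12209, 2018.
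\bibitem{Cruz} R.~L. Cruz, ``A calculus for network delay, Part I: Network elements in isolation,'' \emph{IEEE Trans. Inform. Theory}, vol.~37, no.~1, 1991.
\bibitem{Borodin} A.~Borodin, J.~Kleinberg, P.~Raghavan, M.~Sudan, and D.~P. Williamson, ``Adversarial queuing theory,'' \emph{J. ACM}, vol.~48, no.~1, 2001.
\bibitem{AJS} M.~Andrews, K.~Jung, and A.~Stolyar, ``Stability of the max-weight routing and scheduling protocol in dynamic networks and at critical loads,'' in \emph{Proc. ACM STOC}, 2007.
\bibitem{Neely} M.~J. Neely, ``Universal scheduling for networks with arbitrary traffic, channels, and mobility,'' in \emph{Proc. IEEE CDC}, 2010.
\bibitem{WZK} G.~Wunder, C.~Zhou, and M.~Kasparick, ``Stability and cost optimization in controlled random walks using scheduling fields,'' arXiv:1301.1917, 2013.
\bibitem{KW} M.~Kasparick and G.~Wunder, ``Stable wireless network control under service constraints,'' arXiv:1701.04201, 2017.
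\bibitem{HM} S.~Hart and A.~Mas-Colell, ``A general class of adaptive strategies,'' \emph{J. Econom. Theory}, vol.~98, no.~1, 2001.
\bibitem{BDW} M.~Bramson, B.~D'Auria, and N.~Walton, ``Stability and instability of the MaxWeight policy,'' arXiv:1909.10825, 2019.
\bibitem{CLS} F.~H. Clarke, Yu.~S. Ledyaev, and R.~J. Stern, ``Asymptotic stability and smooth Lyapunov functions,'' \emph{J. Differential Equations}, vol.~149, 1998.
\bibitem{KT} C.~M. Kellett and A.~R. Teel, ``Smooth Lyapunov functions and robustness of stability for difference inclusions,'' \emph{Systems Control Lett.}, vol.~52, 2004.
\bibitem{DW} P.~Dupuis and R.~J. Williams, ``Lyapunov functions for semimartingale reflecting Brownian motions,'' \emph{Ann. Probab.}, vol.~22, no.~2, 1994.
\bibitem{HR} L.~Hurwicz and M.~K. Richter, ``Ville axioms and consumer theory,'' \emph{Econometrica}, vol.~47, no.~3, 1979.
\end{thebibliography}

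\appendix
We prove Lemma \ref{weights} in three steps.

\subsection{Limiting Weights}
Put $\hat w=w/\sum_\ell w_\ell$. Recall that $\sum_\ell w_\ell\ge1/n$ and that rates can be lowered. By (\ref{reg}), the policy attains the maximum of $\sum_\ell\hat w_\ell(q)\mu_\ell$ in every channel state, up to an error $\eta(q)$ that tends to zero as $|q|\to\infty$.

Suppose that $q$ and $q'$ are positive multiples of each other on the ends of two links $\ell$ and $\ell'$. Put
\begin{align*}
\Delta=\hat w_\ell(q)\hat w_{\ell'}(q')-\hat w_{\ell'}(q)\hat w_\ell(q'),
\end{align*}
and consider the contest with rates
\begin{align*}
a=\frac{\hat w_{\ell'}(q)+\hat w_{\ell'}(q')}2,\qquad a'=\frac{\hat w_\ell(q)+\hat w_\ell(q')}2 .
\end{align*}
The difference $a\hat w_\ell-a'\hat w_{\ell'}$ equals $\Delta/2$ at $q$ and $-\Delta/2$ at $q'$. The winner is the same at both states, so
\begin{align}
|\Delta|\le2\max\{\eta(q),\eta(q')\}. \label{det}
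\end{align}
When $q'$ is a multiple of $q$, this holds for every $\ell'$, and the sum of $\Delta$ over $\ell'$ is $\hat w_\ell(q)-\hat w_\ell(q')$. Hence $\omega(x)=\lim_{r\to\infty}\hat w(rx)$ exists, uniformly on $|x|=1$. It is continuous on $\mathbb R_+^n\setminus\{0\}$, homogeneous of degree zero, and sums to one. It has three further properties.
\begin{enumerate}
\item[(a)] If $x$ and $x'$ are positive multiples of each other on the ends of $\ell$ and $\ell'$, then $\omega_\ell(x)\omega_{\ell'}(x')=\omega_{\ell'}(x)\omega_\ell(x')$. This follows from (\ref{det}).
\item[(b)] If $x_i=0$, then $\omega_{ij}(x)=0$. Indeed, when $(i,j)$ has rate $1$ and its rival has rate $0$, nothing can be sent.
\item[(c)] If queue $k$ has a link to its destination, no link out of $k$ has a larger weight than this one. This follows from (\ref{pos}).
\end{enumerate}

\subsection{The Exponent}
In three different flows choose queues that have links to their destinations, and number them $1,2,3$. Write $\omega_k$ for the weight of the link from $k$ to its destination. By (b) and (c), at a point supported on some of these queues, the corresponding $\omega_k$ are not all zero. So, for distinct $k$ and $l$,
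\begin{align*}
G_{kl}(s)=\frac{\omega_k(se_k+e_l)}{\omega_l(se_k+e_l)}\in[0,\infty]
\end{align*}
is defined and continuous for $s>0$. It tends to $0$ as $s\to0$, and to $\infty$ as $s\to\infty$. Applying (a) at the point $st\,e_1+te_2+e_3$ gives
\begin{align}
G_{13}(st)=G_{12}(s)G_{23}(t), \label{cocycle}
\end{align}
provided that the two factors are both finite or both nonzero.

Choose $s_0,t_0$ with $G_{12}(s_0)=G_{23}(t_0)=1$, and put $G(s)=G_{13}(ss_0t_0)$. By (\ref{cocycle}), $G(s)=G_{12}(ss_0)=G_{23}(st_0)$, and $G(st)=G(s)G(t)$ whenever both factors are finite. Since $G(1)=1$, the function $G$ is finite and positive near $1$, and therefore everywhere. Being continuous and multiplicative, it equals $s^\alpha$. Its limit at zero shows that $\alpha>0$.

Thus $G_{kl}(s)=\gamma_ks^\alpha/\gamma_l$, with $\gamma_1=s_0^{-\alpha}$, $\gamma_2=1$ and $\gamma_3=t_0^\alpha$. By (a), at any point $x$ the ratio
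\begin{align*}
\kappa(x)=\frac{\omega_k(x)}{\gamma_kx_k^\alpha}
\end{align*}
has the same value for all $k\in\{1,2,3\}$ with $x_k>0$.

\subsection{Separating the Flows}
Fix a flow $f$, and two queues $k,l\in\{1,2,3\}$ outside it. Write $x^f$ and $\omega^f$ for the backlogs and link weights of $f$. Let $\xi\ne0$ be supported on $f$.

As $t$ goes from $0$ to $\infty$, the total weight of $f$ at $\xi+te_l$ passes continuously from $1$ to $0$. Choose $x'=\xi+te_l$ at which it equals $1/2$. By (b) and (c), $\kappa(x')>0$. Define
\begin{align*}
W^f(\xi)=\omega^f(x')/\kappa(x')\ne0,\qquad W^f(0)=0 .
\end{align*}
For $s>0$ put $x''=x'+se_k$. Apply (a) to each link of $f$ together with the link from $l$ to its destination. This gives $\omega^f(x'')=\kappa(x'')W^f(\xi)$. Here $\kappa(x'')>0$, since otherwise all weights would vanish. Now apply (a) again, with the link from $k$ to its destination. We obtain
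\begin{align}
\omega^f(x)=\kappa(x)W^f(x^f)\quad\text{whenever }x_k>0. \label{sep}
\end{align}
For $x^f=0$ this holds by (b).

In particular $\kappa(\xi+se_k)>0$ for all $\xi$ and all $s>0$, again because the weights sum to one. So
\begin{align*}
W^f(\xi)=\gamma_ks^\alpha\,\frac{\omega^f(\xi+se_k)}{\omega_k(\xi+se_k)}.
\end{align*}
This shows that $W^f$ is continuous and homogeneous of degree $\alpha$. By (a), each of its components depends only on the ends of its link.

Let $W$ consist of all the $W^f$. By (\ref{sep}), $\omega=W/\sum_\ell W_\ell$ on the open orthant, and by continuity on $\mathbb R_+^n\setminus\{0\}$. This is (\ref{conv}). By (b), $W_{ij}$ vanishes when $q_i=0$. If $j$ is a destination, then (b) and (c) give $W_{ij}(e_i)>0$, and so $W_{ij}(q)=q_i^\alpha W_{ij}(e_i)$ is positive when $q_i>0$. \qed

\end{document}
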